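# The Exact Memory–Capacity Trade-off for Steganography in the Asymmetric Resource Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric resource scenario of Bai et al., a powerful sender hides a message in generated text, and a weak receiver extracts it without the model or its input. Their decoder reads the text once and remembers only a sum and a counter. We ask how much a decoder with so little memory can receive, and we determine the answer. Suppose the text has $n$ bits and entropy $H$, the decoder keeps $m$ bits, and $\alpha=\log_2(n/H)/m$. The largest payload that can be guaranteed for every model is asymptotically
$$\frac{H}{2^{\lfloor\alpha\rfloor}\,(1+\alpha-\lfloor\alpha\rfloor)}.$$
A perfectly secure system attains this value. For logarithmic memory, its encoder runs in expected polynomial time and its error is any prescribed inverse polynomial. The matching upper bound comes from models whose entropy lies on a random Cantor set, and it holds for computationally unbounded parties.

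## 1. Introduction

Under surveillance, even receiving a ciphertext can be dangerous. Steganography places the message inside text that looks ordinary. The provably secure systems of highest capacity [2]–[4] require the receiver to rerun the sender's generative model on the sender's input.

Bai et al. [1] observed that a monitored receiver may have neither the hardware nor that input, and introduced the *asymmetric resource scenario*. Their decoder is very small. It scans the text, updates a running score, and emits a secret bit whenever the score crosses a threshold.

How much can a decoder of this size receive? The absence of the model need not cost anything by itself. Wet paper codes [5], for example, recover almost one message bit per free position without knowing which positions are free, by hashing the whole text. A small decoder faces two obstacles.

**Limitation of memory:** a decoder that keeps $m$ bits cannot postpone its output. It must print each part of the message near the place where the text carried it.

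**Unknown location of entropy:** without the model, the decoder does not know where those places are. The sender must announce them, and the announcements consume entropy.

One might expect each $m$ message bits to need an announcement of about $\log(n/H)=\alpha m$ bits, leaving a fraction $1/(1+\alpha)$ of the entropy. We show that this is right only for $\alpha\le1$. A longer announcement does not fit in the decoder's memory, and the loss then compounds across scales. The true fraction is $1/\varphi(\alpha)$, where
$$\varphi(\alpha)=2^{\lfloor\alpha\rfloor}\,(1+\alpha-\lfloor\alpha\rfloor)$$
is the piecewise linear interpolation of $2^\alpha$. Up to a factor of $1.07$, the optimal payload is thus $H\,(H/n)^{1/m}$.

We make three contributions.

1. **An exact trade-off.** We determine the worst-case capacity of a one-pass, model-free decoder for every $\alpha$, including the leading constant.
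2. **A universal secure construction.** One decoder works for all autoregressive models. We assume nothing about how the entropy is spread through the text.
3. **An unconditional limit.** Above capacity, the success probability is exponentially small. This remains true if the receiver may print notes much longer than the message and study them afterwards.

## 2. Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 Channel

As in [1], tokens are written in binary, so a text is a string $x\in\{0,1\}^n$. A model $M$ with input $z$, called the *prefix*, gives the conditional distribution of each bit given the earlier ones. This defines the covertext distribution $P_{M,z}$. The *empirical entropy* of $x$ is $-\log P_{M,z}(x)$ [6]. We write $\log$ for the logarithm to base 2.

#### 2.1.2 Steganography

The parties share a one-time key $r=(r_1,\dots,r_n)$ of independent uniform strings. It plays the role of the pseudorandom stream in [1]. The algorithm $\mathbf{Encode}(r,M,z,w)$ turns a message $w\in\{0,1\}^k$ into a stegotext. It may use private coins and query the model on any continuation. We measure its cost in model calls, arithmetic operations and random draws. The algorithm $\mathbf{Decode}(r,x)$ sees neither $M$ nor $z$.

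#### 2.1.3 Security

**Definition 1 (Perfect security).** A system is perfectly secure if, for all $M,z,w$, the stegotext has distribution $P_{M,z}$ when the key is random.

### 2.2 Related Work

#### 2.2.1 Theoretical Steganography

The rejection sampling systems of [7], [8] have model-free decoders, but they assume a lower bound on the entropy of every document. The decoder then knows in advance when to print. Capacities for memoryless sources or states are computed in [9]–[11]. None of these works bounds the decoder's memory.

The closest earlier results come from other areas. Bar-Yossef, Reingold, Shaltiel and Trevisan [12] showed that one-pass extractors need space linear in their output length, while dispersers can be computed in far less. Our decoder resembles a disperser with a long seed that must reach each output for most seeds. Chandar, Tchamkerten and Tse [13] found a cost factor of the form $1+\alpha$ for announcing the arrival time of a single transmission. To our knowledge, the capacity of a model-free decoder as a function of its memory was not previously known, even in order of magnitude.

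Our encoder uses three standard tools: likelihood encoding [16], the second moment argument of the leftover hash lemma [17], and maximal coupling by rejection [18].

#### 2.2.2 Practical Steganography

The decoders in [2]–[4] locate the entropy by running the model. Zamir [14] and Bai et al. [1] avoid the model by accumulating scores until they become significant, in the spirit of the watermark in [6]. Zamir's payload guarantee requires the entropy to be spread through the text. Recent low-entropy watermarks [15] require entropy in a constant fraction of the tokens of a long substring. Our construction keeps the idea of a decoder that finds its own printing times, and it gathers evidence at many scales at once.

## 3. Method

### 3.1 Settings of the Bounded-Memory Scenario

Picture a listener who hears a text once, can hold little of it in mind, and passes the message on as it emerges.

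**Definition 2 ($m$-bit decoder).** An $m$-bit decoder has at most $2^m$ states and a fixed initial state. At position $t$, it computes a new state and a possibly empty string to print. Both are functions of the old state, $x_t$, $t$ and the key. Printed bits cannot be read back.

Thus $m$ measures what the decoder retains about the text. The clock and the key are not charged. At finite precision, the decoder of [1] has this form for any sampling function and decision bounds.

**Theorem 1.** Let $m$ and $H\le n$ be integers with $m\to\infty$, $H/m\to\infty$ and $\log(n/H)/m\to\alpha\in[0,\infty)$. Fix $\varepsilon\in(0,1)$ and $C>0$.

**(a)** There is a perfectly secure system with an $m$-bit decoder and message length $k\ge(1-\varepsilon)H/\varphi(\alpha)$ such that the following hold for all $M,z,w$.

- The decoder prints an initial part of $w$, possibly with *stray* bits inserted.
- The probability that the stegotext has empirical entropy at least $H$ and this initial part is not all of $w$ is $2^{-\Omega(H)}$.
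- The expected number of stray bits is at most $n2^{-Cm}$. The same bound holds for the number of bits printed on any text independent of the key.

Each $r_t$ has $O(m)$ bits, and the encoder has expected cost $n2^{O(m)}$.

**(b)** Let $k\ge(1+\varepsilon)H/\varphi(\alpha)$. For every system with an $m$-bit decoder there are $M,z,w$ such that every covertext has empirical entropy at least $H$ and the following holds. With probability $1-2^{-\Omega(H)}$, either the decoder's output is not $w$, or the stegotext has probability zero under $P_{M,z}$.

When $m=\Theta(\log n)$, taking $C$ large in (a) gives exact decoding and silence on covertexts, with any prescribed inverse polynomial error. For smaller $m$, taking $C>\alpha$ gives $o(H)$ stray bits in expectation. Proposition 4 shows that (b) survives this relaxation. A stegotext of probability zero is caught by any censor who knows $M$ and $z$, so (b) also covers computationally secure systems.

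Appendix A explains the result informally.

### 3.2 Steganography with a Bounded-Memory Decoder

#### 3.2.1 Construction

For integer constants $q$ and $N$, put
$$D=\lceil\alpha(q+1)\rceil+2,\qquad D_0=D+\lceil C(q+2)\rceil,$$
$$k_0=\Big\lfloor \frac{N}{\varphi(D/q)}-\frac{8N}{q}-q-D_0-4\Big\rfloor .$$
Since $\varphi$ is continuous, we can choose first $q$ and then $N$ so large that
$$\frac{k_0}{N+2D+2}\ge\frac{1-\varepsilon/2}{\varphi(\alpha)}.\tag{1}$$
Implied constants may depend on all these numbers. Let $u=\lfloor m/(q+1)\rfloor$ and $G=2^u$. A *digit* is a string of $u$ bits. For large $m$,
$$G^{D-1}\ge n/H,\qquad G^{D_0}\ge2^{Cm}.\tag{2}$$
A *block of level $j$* is an integer interval $(aG^j,(a+1)G^j]$ with $a$ an integer.

A plan describes a sequence of signals to watch for. Its $i$-th signal occurs at a multiple of $G^{j_i}$, in the same level-$d_i$ block as the previous signal. It has $c_i$ check digits and $p_i$ message digits.

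**Definition 3 (Plan).** A plan is a list of $R\le N$ steps $(j_i,d_i,c_i,p_i)$ of nonnegative integers such that $j_i\le d_i\le D_0$, $c_i+p_i\le N$, $d_1=D_0$, $p_R>0$, and
$$\sum_{l=i'}^{i}\big(c_l-(d_l-j_l)\big)\ge1\qquad\text{whenever } i'\le i\text{ and }p_i>0.\tag{3}$$

There are $O(1)$ plans. The key part $r_t$ contains a uniform vector $a_t\in\{0,1\}^{qu}$. For each plan $\pi$ and step $i$, it also contains an independent hash function $g_t^{\pi,i}$ from $q$ digits to $c_i+p_i$ digits. Each hash is multiplication by a uniform binary Toeplitz matrix plus a uniform offset, so its values are uniform and pairwise independent.

The decoder stores a register $s\in\{0,1\}^{qu}$, initially zero, and one flag for each pair $(\pi,i)$, initially down. This takes $qu+O(1)\le m$ bits.

**Algorithm 1: decoding at position $t$.**

1. Set $s\leftarrow s\oplus x_ta_t$.
2. The *trial* $(\pi,i,t)$ *passes* if the first $c_i$ digits of $g_t^{\pi,i}(s)$ are zero. It *fires* if it passes, $G^{j_i}$ divides $t$, and either $i=1$ or flag $(\pi,i-1)$ was up before position $t$.
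3. Each firing trial prints its remaining $p_i$ digits and raises flag $(\pi,i)$.
4. If the last step of $\pi$ fired, lower all flags of $\pi$. Also lower flag $(\pi,i-1)$ whenever $G^{d_i}$ divides $t$.

If $(\pi,i,t)$ fires and $i>1$, its *predecessor* is the latest firing trial $(\pi,i-1,t')$ with $t'<t$. The flag stayed up between them. Therefore:

> **(P)** The positions $t'$ and $t$ share a level-$d_i$ block, and the last step of $\pi$ does not fire in $[t',t-1]$.

A level-$d_i$ block contains $G^{d_i-j_i}$ positions at which step $i$ can fire. Condition (3) says that the check digits outweigh these choices.

#### 3.2.2 Reducing an Entropy Profile to a Plan

Place $N$ marks on the positions of a level-$D$ block, allowing several marks at one position. A *dissection* of this block is obtained by repeatedly splitting a block into its $G$ sub-blocks. The resulting pieces are *cells*. A cell with $\mu$ marks has *value* $\mu$ if it is a single position, and $\min(\mu,q)$ otherwise.

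**Lemma 1.** In some dissection, the total value minus the number of split blocks is at least $N/\varphi(D/q)$.

The proof, in Appendix B, also gives a recursion that finds this dissection.

Now let $I$ be an interval inside a level-$D$ block. Let $P$ be a distribution on $\{0,1\}^I$ with all probabilities at most $G^{-N}$. For a string $y$, write $P(y)$ for the probability of beginning with $y$. For $x$ in the support and $1\le\nu\le N$, put mark $\nu$ at the first $t$ with $P(x_{\le t})\le G^{-\nu}$.

**Lemma 2.** Each such $x$ can be assigned a plan with $\sum_i p_i=k_0$, and mark indices $\nu_1,\dots,\nu_R$, with the following properties. Let $t_i$ be the first multiple of $G^{j_i}$ at or after mark $\nu_i$. Let $t_0=\min I-1$ and $v_i=c_i+p_i+2$.

1. The positions $t_1<\dots<t_R$ lie in $I$. For $i\ge2$, $t_{i-1}$ and $t_i$ share a level-$d_i$ block.
2. The interval $(t_{i-1},t_i]$ holds at least $v_i$ marks. If $v_i>q$, then $t_i$ alone holds $v_i$ marks.

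*Proof.* Take the dissection of Lemma 1, and let $E$ be its number of split blocks. List the cells that contain marks from left to right. Drop the last one unless it is a single position. This loses value at most $q$, and every remaining cell ends inside $I$.

Call a cell *crossing* if adding its value makes the running total reach or pass a new multiple of $q$. Make each crossing cell a group, and each maximal run of other cells a group. There are $\Gamma\le2N/q+1$ groups. A run has value below $q$, so any group of value above $q$ is a single position. Delete the groups of value at most 3.

For the $i$-th remaining group, let $v_i$ be its value and $B_i$ its last cell. Let $j_i$ be the level of $B_i$ and $\nu_i$ its last mark, so that $t_i$ is the right end of $B_i$. Put $d_1=D_0$. For $i\ge2$, let $d_i$ be the level of the smallest block containing $B_{i-1}$ and $B_i$. Properties 1 and 2 now hold.

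For $i\ge2$, exactly $d_i-j_i-1$ split blocks contain $B_i$ but not $B_{i-1}$. A split block arises in this way for at most one $i$. Hence $\sum_i(d_i-j_i)\le D_0+E+\Gamma$. Define
$$b_i=\sum_{l\le i}\big(v_l-3-(d_l-j_l)\big),\qquad b_0=0.$$
By Lemma 1, the final $b_i$ is at least $N/\varphi(D/q)-q-D_0-4\Gamma\ge k_0$. Stop at the first index $R$ with $b_R\ge k_0$, and set
$$\bar b_i=\min\Big(k_0,\max_{0\le l\le i}b_l\Big),\qquad p_i=\bar b_i-\bar b_{i-1},\qquad c_i=v_i-2-p_i.$$

Then $\sum_i p_i=k_0$ and $p_R>0$. We have $b_i\le\bar b_i$ for $i<R$, and $b_i\ge\bar b_i$ whenever $p_i>0$. In the latter case $p_i\le b_i-b_{i-1}\le v_i-3$, so every $c_i$ is positive. Finally, the sum in (3) equals
$$(i-i'+1)+(b_i-\bar b_i)-(b_{i'-1}-\bar b_{i'-1})\ge1.\qquad\square$$

#### 3.2.3 Encoding

Fix $I$ and $P$ as above, any decoder state at the start of $I$, and $k_0$ message digits. Randomness now refers to the key on $I$ and to private coins.

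Let $x$ be in the support, with plan $\pi$. Call the trials $(\pi,i,t_i)$ *scheduled for $x$*. Cut the message digits into pieces of lengths $p_1,\dots,p_R$. Let $W_i(x)=G^{c_i+p_i}$ if, when the decoder reads $x$, the hash value of the $i$-th scheduled trial is $c_i$ zero digits followed by the $i$-th piece. Otherwise let $W_i(x)=0$. Put
$$W(x)=\prod_iW_i(x),\qquad Z=\sum_xP(x)W(x).$$

We have $\mathbb E\,W(x)=1$. A key is *planted for $x$* if it is drawn with density $W(x)$ relative to the uniform key. To draw one, take a uniform key and adjust the offsets of the scheduled trials. The hash values of all other trials on $x$ remain independent and uniform.

Let $U(x)=1$ if no unscheduled trial prints while the decoder reads $x$, and $U(x)=0$ otherwise. Suppose $W(x)U(x)>0$. The last step of $\pi$ cannot fire early, because it would print. So, by property 1 of Lemma 2, the scheduled trials fire in order, and the decoder prints exactly the $k_0$ message digits.

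**Algorithm 2: embedding in $(I,P)$.**

1. *Success.* Output each $x$ with probability $P(x)W(x)U(x)/\max(1,Z)$.
2. *Failure.* With the remaining probability, repeat the following until a string is output. Draw $x\sim P$ and a private key planted for $x$. Output $x$ with probability $1-U(x)/\max(1,Z)$, computed from this private key.

**Lemma 3.** The output of Algorithm 2 has distribution $P$. The expected number of repetitions in step 2 is at most 1. The failure probability is $O(G^{-1/2})$.

*Proof.* Let $\lambda(x)$ be the mean of $U(x)/\max(1,Z)$ under a key planted for $x$. Averaged over the key, step 1 outputs $x$ with probability $P(x)\lambda(x)$. The failure probability is therefore $\delta=\sum_xP(x)(1-\lambda(x))$. Given failure, step 2 outputs $x$ with probability $P(x)(1-\lambda(x))/\delta$, after $1/\delta$ repetitions on average. This proves the first two claims. Moreover,
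$$\delta\le\mathbb E|Z-1|+\sum_xP(x)\,\mathbb E\big[W(x)(1-U(x))\big].\tag{4}$$

*The first term of (4).* The *type* of $x$ is its plan together with $\nu_1,\dots,\nu_R$. There are $O(1)$ types. Fix a type $\theta$, and let $P_\theta(y)\le P(y)$ be the probability of having type $\theta$ and beginning with $y$.

Let $\mathcal Y_i$ be the set of strings $x_{\le t_i}$ for $x$ of type $\theta$. Once the type is fixed, $t_i$ is a stopping time. So $\mathcal Y_i$ is prefix-free, and $W_1,\dots,W_i$ depend on $x$ only through $x_{\le t_i}$. Define
$$Z_i=\sum_{y\in\mathcal Y_i}P_\theta(y)\,W_1(y)\cdots W_i(y).$$
Summed over types, $Z_0$ gives 1 and $Z_R$ gives $Z$. We have
$$Z_i-Z_{i-1}=\sum_{y\in\mathcal Y_{i-1}}P(y)\,W_1(y)\cdots W_{i-1}(y)\,\Delta_y,\qquad \Delta_y=\sum_{y'}\omega(y')\big(W_i(y')-1\big).$$
Here $y'$ ranges over the extensions of $y$ in $\mathcal Y_i$, and $\omega(y')=P_\theta(y')/P(y)$. These weights sum to at most 1. By property 2 of Lemma 2, each is at most $G^{1-v_i}$.

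Condition on the key up to the end of $y$. Each $W_i(y')$ has mean 1 and is at most $G^{v_i-2}$. Extensions of different lengths are uncorrelated, because they use independent offsets. There are two cases.

- Suppose $v_i\le q$. Distinct extensions of equal length lead to the same register with probability $G^{-q}$. Otherwise their hash values are independent. Thus $\mathbb E\Delta_y^2\le G^{v_i-2}(G^{1-v_i}+G^{-q})\le2/G$.
- Suppose $v_i>q$. The last bit of each $y'$ has conditional probability at most $G^{1-v_i}$. So the extensions of any one length have total weight at most $2G^{1-v_i}$. Thus $\mathbb E\Delta_y^2\le G^{v_i-2}\cdot2G^{1-v_i}=2/G$.

It follows that $\mathbb E|Z_i-Z_{i-1}|\le\sqrt{2/G}$. Summing over steps and types gives $\mathbb E|Z-1|=O(G^{-1/2})$.

*The second term of (4).* Use a key planted for $x$. Suppose an unscheduled trial, at step $i$ of some plan, prints in $I$. Follow its predecessors as long as they are unscheduled and lie in $I$, ending at step $i'$.

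The trial at step $i'$ shares a level-$d_{i'}$ block with a scheduled position or with $\min I$. For $i'>1$ this follows from (P). For $i'=1$ it follows from $d_1\ge D$. So the positions of steps $i',\dots,i$ can be chosen in at most
$$(N+1)\,G^{\sum_{l=i'}^i(d_l-j_l)}$$
ways. For each choice, these unscheduled trials all pass with probability $G^{-\sum_{l=i'}^i c_l}$. By (3) and a union bound over plans and pairs $(i',i)$, the planted probability of $U(x)=0$ is $O(1/G)$. $\square$

**The full encoder.** The encoder produces the text in consecutive *frames*, whose boundaries the decoder does not know. It simulates the decoder as it goes.

To start a frame, consider the model's continuation of the text so far. Stop it when its conditional probability drops to $G^{-(N+D+1)}$ or below, in which case it is *full*. Otherwise stop it at the end of the current level-$D$ block or of the text. Fewer than $G^{N+D+1}$ continuations of each length remain unstopped. So there are at most
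$$2G^{N+2D+1}=2^{O(m)}\tag{5}$$
stopped continuations, and the encoder lists them all.

Using private coins, the encoder draws the length of the stopped continuation and whether it is full, from their joint distribution. This fixes the frame's interval $I$. Let $P$ be the distribution of the continuation conditioned on this outcome.

The frame is *usable* if it is full and the outcome had probability at least $G^{-D-1}$. In that case every probability under $P$ is at most $G^{-N}$. If the frame is usable and message digits remain, the encoder runs Algorithm 2 on the next $k_0$ digits. It advances in the message only on success. In all other cases it samples from $P$ with private coins.

A frame uses only the key on its own interval, and that interval is chosen before this part of the key is read. Lemma 3 therefore applies conditionally on the *history*, meaning all earlier coins and key parts. In particular:

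> **(S)** Given the history, each frame is distributed as the model's stopped continuation.

By (5) and Lemma 3, the expected cost is $n2^{O(m)}$.

### 3.3 Properties of the System

Let
$$J=\Big\lfloor \frac{H}{(N+2D+2)u}\Big\rfloor,\qquad k=\lfloor(1-\varepsilon/4)J\rfloor\,k_0u.$$
Then $J\to\infty$ and $Ju=\Theta(H)$. By (1), eventually $k\ge(1-\varepsilon)H/\varphi(\alpha)$.

#### 3.3.1 Capacity

**Proposition 1.** The probability that the text has empirical entropy at least $H$ and the encoder does not finish the message is $2^{-\Omega(H)}$.

*Proof.* Let $h_i$ be the empirical entropy of frame $i$ under the model, given the preceding text. Put $h_i=0$ if the text has ended. By (S), the conditional mean of $2^{h_i}$ is the number of possible continuations. So (5) and Markov's inequality give
$$\mathbb P\{h_1+\dots+h_J\ge H\}\le(2G^{N+2D+1})^J\,2^{-H}\le(2/G)^J=2^{-\Omega(H)}.$$
Outside this event, a text of empirical entropy at least $H$ has at least $J$ frames.

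By (2), at most $\lceil n/G^D\rceil\le H/G+1=o(J)$ frames are not full. Call a frame *lost* if it is full but not usable, or if Algorithm 2 fails in it. There are at most $G^D$ possible lengths. So, given the history, a frame is lost with probability at most $1/G+O(G^{-1/2})\le G^{-1/3}$.

The probability that at least $\varepsilon J/8$ of the first $J$ frames are lost is thus at most $2^JG^{-\varepsilon J/24}=2^{-\Omega(H)}$. Otherwise at least $(1-\varepsilon/4)J$ frames are full and not lost, which is enough to finish the message. $\square$

#### 3.3.2 Security

**Proposition 2.** The system is perfectly secure.

*Proof.* The stopping rule cuts each text into frames in exactly one way. By (S) and the chain rule, the encoder outputs $x$ with probability $P_{M,z}(x)$. $\square$

#### 3.3.3 Correctness

Call a trial *used* if it is scheduled for the string output in a successful frame. The used trials print an initial part of $w$. All other printed bits are stray.

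**Proposition 3.** The expected number of stray bits is at most $n2^{-Cm}$. The same bound holds for all bits printed on a text independent of the key.

*Proof.* Consider a stray print by step $i$ of a plan $\pi$, and follow its predecessors back to step 1. We claim that no trial in this chain is used. The stray print lies outside all successful frames. If the chain contained a used trial, the last step of $\pi$ would therefore fire at or after that trial and before the stray print. This contradicts (P).

Fix positions $\tau_1<\dots<\tau_i$. We bound the probability that all trials $(\pi,l,\tau_l)$ are unused and pass. Condition on the history and on the pair $(I,P)$ of a frame containing some of these positions. Let $c$ be the sum of $c_l$ over the positions $\tau_l\in I$.

The case of success contributes at most
$$\sum_xP(x)\,\mathbb E\big[W(x)\,\mathbf 1\{\text{these trials are unscheduled for }x\text{ and pass}\}\big]\le G^{-c}.$$
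In every other case, the frame is a string that could have been drawn in advance, independently of the key on $I$. This contributes at most $G^{-c}$ as well. Multiplying the conditional bounds over successive frames gives $2^iG^{-(c_1+\dots+c_i)}$.

There are at most $n/G^{j_1}=nG^{-D_0}G^{d_1-j_1}$ choices of $\tau_1$, and at most $G^{d_l-j_l}$ choices of each later $\tau_l$. By (3), the expected number of stray prints is $O(nG^{-D_0-1})$. Each has at most $Nu=o(G)$ bits, so (2) gives the claim. On a text independent of the key, all hash values are independent and uniform, and the same count applies. $\square$

Propositions 1–3 prove Theorem 1(a).

#### 3.3.4 Optimality

We use one simple model, the wet paper source of [5]. Its prefix is a template $z\in\{0,1,*\}^n$, and it replaces each $*$ by a fair coin. Its covertexts form a subcube $A$.

A *pattern* of weight $h$ is a random $h$-element set of positions in an interval. It defines a random subcube $A$: these positions are free, and the others are fixed to independent uniform values.

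Put $S=2^m+1$. A *test* is a deterministic one-pass program with at most $S$ states and position-dependent transitions, which accepts or rejects according to its final state.

**Definition 4 (Tameness).** For $0<\gamma\le1$, a pattern is $(\Lambda,\gamma)$-*tame* if every test satisfies
$$\mathbb P\{A\text{ contains an accepted string}\}\le\Lambda Q^\gamma,$$
where $Q$ is the probability that the test accepts a uniform string.

By a union bound, any pattern of weight $h$ is $(2^h,\gamma)$-tame. We combine patterns in two ways. *Concatenation* places independent patterns side by side. *Dilution by $K$* takes $K$ consecutive slots, each of the pattern's length, and puts the pattern in one uniformly chosen slot. The other slots have no free positions.

**Lemma 4.** Let $0<\eta<1$.

1. The concatenation of a $(\Lambda_1,\gamma)$-tame and a $(\Lambda_2,\gamma)$-tame pattern is $(\Lambda_1\Lambda_2S^{1-\gamma},\gamma)$-tame.
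2. The dilution by $K$ of a $(\Lambda,\gamma)$-tame pattern is $(\Lambda',\gamma(1-\eta))$-tame, where
$$\Lambda'=2S+\Lambda S^{1-\gamma}\Big(\frac{3}{\eta K}\Big)^{\gamma}.$$

*Proof.* We use the following consequence of concavity, valid for $T$ nonnegative numbers:
$$\sum_{i=1}^T y_i^\gamma\le T^{1-\gamma}\Big(\sum_{i=1}^T y_i\Big)^\gamma.\tag{6}$$

For part 1, consider uniform input. Let $Q_1(s)$ be the probability of reaching state $s$ at the junction, and $Q_2(s)$ the probability of accepting from there. Then $Q=\sum_sQ_1(s)Q_2(s)$. By independence, $A$ contains an accepted string with probability at most $\sum_s\Lambda_1\Lambda_2(Q_1(s)Q_2(s))^\gamma$. Now apply (6).

For part 2, assume $Q>0$ and run the test on a uniform string. Let $F_t(s)$ be the probability of accepting from state $s$ after slot $t$. Let $Y_t$ be its value at the state actually reached. This is a martingale with $Y_0=Q$ and $Y_K\in\{0,1\}$. Telescoping $\mathbb E[Y_t\ln Y_t]$ gives
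$$\sum_{t=1}^K\mathbb E\Big[Y_t\ln\frac{Y_t}{Y_{t-1}}-Y_t+Y_{t-1}\Big]=Q\ln\frac1Q,$$
where the logarithmic term is zero if $Y_t=0$. Each bracket is nonnegative. It is at least $(\ln2-\frac12)Y_t\ge Y_t/6$ when $Y_t>2Y_{t-1}$. Hence
$$\sum_{t=1}^K\mathbb E\big[Y_t\mathbf 1\{Y_t>2Y_{t-1}\}\big]\le6Q\ln\frac1Q\le\frac3\eta\,Q^{1-\eta}.\tag{7}$$

Now condition on the pattern being in slot $t$, and on the state $s$ before that slot. Let $\rho_t(s,s')$ be the transition probability across the slot on uniform input. By tameness, the free positions can lead to $s'$ with probability at most $\min(1,\Lambda\rho_t(s,s')^\gamma)$. Independently, the fixed remainder of the text is accepted from $s'$ with probability $F_t(s')$.

Take a union bound over $s'$. The states with $F_t(s')\le2F_{t-1}(s)$ contribute at most $2SF_{t-1}(s)$. By $F_t\le F_t^\gamma$ and (6), the others contribute at most
$$\Lambda S^{1-\gamma}\Big(\sum_{s':\,F_t(s')>2F_{t-1}(s)}\rho_t(s,s')F_t(s')\Big)^\gamma.$$
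The state $s$ is distributed as on uniform input, since the earlier slots hold uniform fixed bits. Average over $s$ and $t$, and apply Jensen's inequality and (7). The total is at most
$$2SQ+\Lambda S^{1-\gamma}\Big(\frac{3Q^{1-\eta}}{\eta K}\Big)^\gamma\le\Lambda'Q^{\gamma(1-\eta)}.\qquad\square$$

We prove Theorem 1(b) for a more generous notion of success. The decoder's *transcript* is the list of printed bits together with their printing positions. Fix $L$ with $H\le L\le H2^{o(m)}$. Let an arbitrary function map the transcript and the key to a list of $2^{o(H)}$ messages. The receiver *succeeds* if at most $L$ bits are printed and $w$ is on this list.

**Proposition 4.** Let $k\ge(1+\varepsilon)H/\varphi(\alpha)$. For every encoder and every $m$-bit decoder, there are a template with at least $H$ free positions and a message such that
$$\mathbb P\{\text{the stegotext lies in }A\text{ and the receiver succeeds}\}\le2^{-\Omega(H)}.$$

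*Proof.* Suppose first that $\alpha=0$ or $k>2H$. A template with $H$ free positions allows at most $2^H$ transcripts per key. Averaging over a uniform message proves the claim, even with no bound on $L$.

Otherwise choose $\alpha'=\ell+\beta<\alpha$, with $\ell\ge0$ an integer and $0\le\beta<1$, such that $\varphi(\alpha)/\varphi(\alpha')\le1+\varepsilon/2$. Put $\eta=H/(Lm^2)$, so that $\eta\le m^{-2}$ and $1/\eta=2^{o(m)}$. Define a random Cantor set as follows.

- $\Pi_0$ is a run of $\lfloor(1+\beta)m\rfloor$ free positions, diluted by $\lceil2^{\beta m}\rceil$.
- $\Pi_{i+1}$ is the concatenation of two copies of $\Pi_i$, diluted by $2^m$.

We claim that $\Pi_i$ is $(2^{m+o(m)},(1-\eta)^{i+1})$-tame for $i\le\ell$. All exponents involved are $1-O(m^{-2})$, so every factor $S^{1-\gamma}$ is $O(1)$. Lemma 4 gives the constant $2S+3\cdot2^m/\eta$ for $\Pi_0$. It turns a constant $\Lambda$ for $\Pi_i$ into $2S+O(\Lambda^22^{-m}/\eta)$ for $\Pi_{i+1}$. The claim follows by induction.

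The pattern $\Pi_\ell$ has weight $h=(\varphi(\alpha')+o(1))m$ and length $2^{\alpha'm+o(m)}$. Concatenate $\lceil H/h\rceil$ copies. They fit in $n$ positions because $\alpha'<\alpha$. Pad with a pattern of weight zero. The result has weight at least $H$ and is $(\Lambda_*,\gamma)$-tame, where
$$\log\Lambda_*\le(1+o(1))\frac{H}{\varphi(\alpha')},\qquad 1-\gamma=O(\eta).$$

Fix the key. For each transcript there is a test that accepts exactly the texts producing it: run the decoder, and enter one extra rejecting state at the first deviation. The acceptance probabilities of these tests sum to at most 1. The number of transcripts with at most $L$ bits is at most
$$T=2^L\binom{n+L}{L}=2^{O(Lm)},$$
since $n/L=2^{O(m)}$. By tameness and (6), the expected number of these transcripts that arise from some text in $A$ is at most
$$\Lambda_*T^{1-\gamma}=\Lambda_*2^{O(H/m)}.$$

A uniform message is independent of $A$ and the key. So it lies on the list of one of these transcripts with probability at most $2^{-k+o(H)}\Lambda_*=2^{-\Omega(H)}$. Average over the key, and then fix a template and a message for which the probability is at most this average. $\square$

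For $k\le2H$, take $L=3H$. Success then includes printing $w$ exactly, which proves Theorem 1(b). It also includes printing $w$ with $o(H)$ stray bits, since these can be deleted in $2^{o(H)}$ ways.

The same bound holds over the binary symmetric channel considered in [1]. The received text then lies in a translate of $A$ by the noise, and this translate has the same distribution as $A$.

## 4. Comparison with Existing Methods

The results are asymptotic, and we report no experiments. Table 1 evaluates Theorem 1 for $H=\sqrt n$. It compares the answer with the estimate $1/(1+\alpha)$ obtained by paying once for each location.

**Table 1.** Fraction of the entropy that can be guaranteed when $H=\sqrt n$.

| $m/\log n$ | 1/8 | 1/6 | 1/4 | 1/3 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|---|---|
| Estimate $1/(1+\alpha)$ | 1/5 | 1/4 | 1/3 | 2/5 | 1/2 | 2/3 | 4/5 |
| Optimum $1/\varphi(\alpha)$ | 1/16 | 1/8 | 1/4 | 1/3 | 1/2 | 2/3 | 4/5 |

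More generally, let $H=n^\delta$ with $0<\delta<1$. Extra memory never hurts, so Theorem 1 gives three regimes. The optimal fraction tends to 0 if $m=o(\log n)$, tends to $1/\varphi((1-\delta)/c)$ if $m\sim c\log n$, and tends to 1 if $m=\omega(\log n)$.

Hashing the whole text to the message, as in [5], takes about $k$ bits of memory when done in one pass. Our decoder obtains any fixed fraction below 1 of the entropy with $O(\log n)$ bits. The score decoders of [1], [14] are also small, but they have no guarantee of this kind in terms of total entropy alone. Proposition 4 applies to every redesign of their scores and thresholds within the same memory.

Our construction has three limitations. It does not tolerate substitutions, which was a further goal of [1]. With logarithmic memory its error is inverse polynomial rather than negligible. Its constants are far too large for deployment.

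## 5. Conclusion

A receiver who lacks the model and keeps $m$ bits of memory can be guaranteed a fraction $1/\varphi(\log(n/H)/m)$ of a text's entropy, and asymptotically no more. Perfect security is compatible with this optimum, and the worst models scatter their entropy on a random Cantor set. The corresponding trade-offs for several passes and for noisy channels remain open.

## Appendix A. Intuition

This appendix is informal and is not used in the proofs.

Hide a burst of $2m$ free bits in one of $2^m$ slots. The decoder can hash all the slots together and keep $m$ bits. Alternatively, the sender can spend $m$ bits identifying the slot, which again leaves $m$. Lemma 4 shows that nothing does substantially better. The whole stretch is therefore worth only $m$ free bits.

Two such stretches side by side are worth $2m$ bits. Hiding the pair in one of $2^m$ larger slots brings their worth back down to $m$, although they contain $4m$ bits of entropy. Each repetition adds 1 to $\alpha$ and halves the usable fraction.

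The construction makes the same choice in every block. It either hashes the block as a whole and keeps at most $q$ digits, or pays one digit to look inside. Lemma 1 shows that no arrangement of entropy is worse for this strategy than the Cantor set.

## Appendix B. Computing the Optimal Dissection

*Proof of Lemma 1.* Let $\mu(B)$ be the number of marks in a block $B$. Let $V(B)$ be the maximum, over dissections of $B$, of the total value minus the number of split blocks. At level 0 we have $V(B)=\mu(B)$. At higher levels,
$$V(B)=\max\Big\{\min(\mu(B),q),\ \sum_{B'}V(B')-1\Big\},\tag{8}$$
where $B'$ ranges over the $G$ sub-blocks of $B$.

The function $\varphi$ is convex, has slope at least 1, and satisfies $\varphi(\tau+1)=2\varphi(\tau)$. Write $\{v\}$ for the fractional part of $v$. For $\tau,v\ge0$, define
$$\psi_\tau(a)=\varphi(\tau+a)-\varphi(\tau),\qquad \Phi(\tau,v)=\lfloor v\rfloor\,\varphi(\tau)+\psi_\tau(\{v\}).$$
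On $[0,1]$, the function $\psi_\tau$ is convex, with $\psi_\tau(0)=0$, $\psi_\tau(1)=\varphi(\tau)$ and $\psi_\tau(a)\ge a$. We need three facts.

**(i)** We have $v\le\Phi(\tau,v)\le v\,\varphi(\tau)$. This follows from $a\le\psi_\tau(a)\le a\,\varphi(\tau)$ on $[0,1]$.

**(ii)** The function $\Phi(\tau,\cdot)$ is superadditive, and hence nondecreasing. Indeed, let $a,b\in[0,1)$. By convexity, $\psi_\tau(a)+\psi_\tau(b)$ is at most $\psi_\tau(a+b)$ if $a+b<1$, and at most $\psi_\tau(1)+\psi_\tau(a+b-1)$ otherwise.

**(iii)** If $v\ge1$ is a multiple of $1/q$ and $\tau\ge1/q$, then
$$\Phi\Big(\tau-\frac1q,\ v+\frac1q\Big)=(\lfloor v\rfloor-1)\,\varphi\Big(\tau-\frac1q\Big)+\varphi(\tau+\{v\})\le\Phi(\tau,v).$$
When $v+1/q$ is an integer, the equality uses the doubling identity for $\varphi$.

We show by induction on $j$ that every level-$j$ block satisfies
$$\frac{\mu(B)}q\le\Phi\Big(\frac jq,\frac{V(B)}q\Big).$$
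If $j=0$, or if $V(B)<q$, then $\mu(B)\le V(B)$, in the latter case by (8). Fact (i) then applies. Otherwise (8) gives $\sum_{B'}V(B')\le V(B)+1$. By the induction hypothesis, (ii) and (iii),
$$\frac{\mu(B)}q\le\sum_{B'}\Phi\Big(\frac{j-1}q,\frac{V(B')}q\Big)\le\Phi\Big(\frac{j-1}q,\frac{V(B)+1}q\Big)\le\Phi\Big(\frac jq,\frac{V(B)}q\Big).$$
For the level-$D$ block, the upper bound in (i) now gives $N\le V(B)\,\varphi(D/q)$. $\square$
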